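\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\Wd}{\mathcal W_2}
\newcommand{\tW}{\widetilde W}
\newcommand{\xs}{\mathbf x_*}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Hm}{H_{\max}}

\begin{document}
\begin{center}
{\bf\Large Hitting times determine the bias of generalized EXTRA\\[2pt]
stochastic gradient Langevin dynamics}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Generalized EXTRA stochastic gradient Langevin dynamics (SGLD) lets $N$ networked agents sample from $\pi\propto\exp(-\sum_if_i)$ on $\R^d$ when only agent $i$ knows $f_i$. For $\mu$-strongly convex and $L$-smooth $f_i$, G\"urb\"uzbalaban, Islam, Wang and Zhu bounded its 2-Wasserstein bias by $O(\sqrt\eta)$, where $\eta$ is the stepsize. We show that with exact gradients the bias is at most a universal constant times $\eta LH\sqrt{d/(N\mu)}$, where $H$ is the root mean square of the hitting times of the network. The bound uses no higher derivatives and is free of data heterogeneity. It remains of order $\eta$ for gradient noise with a fourth moment. We prove matching lower bounds on every network with $N$ above a universal constant, under a dimension condition that reads $d\ge2$ for vertex-transitive networks. Thus EXTRA leaves a network-induced bias, even when all agents hold the same data. Finally, we show that if the agents share their Gaussian noise and use exact gradients, the first-order bias bound is that of the centralized Langevin algorithm. This fails without the EXTRA correction.
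\end{abstract}

\section{Introduction}

In decentralized Bayesian inference a data set is split among $N$ agents, each of which communicates only with its neighbors in a connected graph. The posterior has the form
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^Nf_i,\qquad x\in\R^d,
\end{equation}
where $f_i$ is built from the data of agent $i$. Every agent should obtain an approximate sample from $\pi$.

Decentralized SGLD (DE-SGLD) \cite{GGHZ} combines neighbor averaging with local Langevin steps. Its agents are pulled toward their own minimizers. To cancel this pull, G\"urb\"uzbalaban, Islam, Wang and Zhu \cite{GIWZ} added the dual variable of the EXTRA method \cite{SLWY,Jak}. For $\mu$-strongly convex and $L$-smooth $f_i$, their main result \cite[Theorem~4]{GIWZ} gives geometric convergence to a 2-Wasserstein neighborhood of $\pi$ of radius $O(\sqrt\eta)$. It leads to $\tilde O(L^2d/(\mu^3\ep^2))$ iterations for accuracy $\ep$, with network factors suppressed. The later analysis of DIGing-SGLD \cite{BGKZZ} allows time-varying graphs and has the same orders $\sqrt\eta$ and $\ep^{-2}$.

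More is known for a single agent. Pedrotti and Whalley \cite{PeW} proved that the unadjusted Langevin algorithm has bias $O(\eta)$ under strong convexity and smoothness alone. Paulin and Whalley \cite{PaWa,PaWb} obtained first-order bounds for stochastic gradients with a fourth moment. These results do not say what the network costs. The agents stay at distance of order $\sqrt\eta$ from each other, so any argument that treats their disagreement as an error stops at $\sqrt\eta$. This paper determines the cost of the network. It makes three contributions.

First, for the algorithm of \cite{GIWZ} we prove a non-asymptotic bound whose bias term is
\[
\eta LH\sqrt{d/(N\mu)},
\]
plus a term due to gradient noise (Theorem~\ref{thm:main}). Here $H$ is the root mean square of the hitting times of the random walk on the network. The heterogeneity $(\nabla f_i(x_*))_i$ at the minimizer $x_*$ of $f$ enters only a geometrically decaying term. The smallness condition of \cite{GIWZ} on the EXTRA parameter $h$ is removed, and each agent receives its own bound. The iteration complexity drops from order $d/\ep^2$ to order $\sqrt d/\ep$ (Proposition~\ref{prop:comp}).

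Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). For exact gradients and small $\eta$, the two theorems identify the worst-case bias up to universal constants, simultaneously in $\eta,L,\mu,d,N$ and the network. In particular, the removal of network-induced bias described in \cite{GIWZ} applies only to the part caused by heterogeneity. Another part, caused by the agents' independent Gaussian noises, remains.

Finally, we show that this part disappears when the agents draw their Gaussian noise from a common seed (Theorem~\ref{thm:shared}). With exact gradients the network then enters only at order $\eta^{3/2}$. DE-SGLD does not have this property.

Our proof uses the disagreement as part of the reference process. We compare agent $i$ with $Y+Z_i$, where $Z$ is a stationary Gaussian field on the network and $Y$ is an independent Langevin diffusion for the smoothed potential $\sum_i\E f_i(\cdot+Z_i)$.

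Several ingredients come from earlier work. The splitting of the discretization error into a martingale and a telescoping term is from \cite{PeW}, in the tradition of Gordin \cite{Gor}. The coupling that absorbs gradient noise is from \cite{PaWa,PaWb}. Small-gain arguments for decentralized methods appear in \cite{NOS,Jak,GIWZ}. Hitting times are known to govern the disagreement in linear noisy consensus \cite{JO}, and first-order expansions for decentralized SGD are derived in \cite{VMD}. Correlated injected noise was studied for federated Langevin dynamics in \cite{DZMSL}.

\section{Preliminaries and Background}

\paragraph{Notations.}
We write $A\lesssim A'$ if $A\le CA'$ for a universal constant $C$; such constants depend on no parameter of the problem or the algorithm. The symbols $\wedge,\vee$ denote minimum and maximum, $\Law(X)$ is the law of $X$, and $\Wd$ is the 2-Wasserstein distance. The Euclidean norm is $|\cdot|$, and $\|X\|=(\E|X|^2)^{1/2}$. For $x=(x_1,\dots,x_N)\in\R^{Nd}$ put
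\[
\bar x=\frac1N\sum_ix_i,\qquad \tilde x=x-1_N\otimes\bar x,\qquad \langle x,y\rangle_N=\frac1N\sum_i\langle x_i,y_i\rangle,
\]
with associated norms $|x|_N$ and $\|x\|_N=(\E|x|_N^2)^{1/2}$. An $N\times N$ matrix $A$ acts on $\R^{Nd}$ as $A\otimes I_d$. Its operator norm is $|A|_\op$ and the Euclidean norm of its $i$th row is $|A|_i$, so that
\begin{equation}\label{eq:row}
\|(Ax)_i\|\le\sqrt N\,|A|_i\,\|x\|_N .
\end{equation}

\paragraph{Strong convexity and smoothness.}
For $0<\mu\le L$, let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Each $g\in\mathcal S_{\mu,L}$ satisfies
\begin{equation}\label{eq:coco}
\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\mu|x-y|^2\vee\frac1L|\nabla g(x)-\nabla g(y)|^2 .
\end{equation}
Under the density proportional to $e^{-g}$, integration by parts gives $\E|\nabla g(X)|^2\le Ld$ and $\E\langle\nabla g(X),X-x\rangle=d$ for all $x$. We set
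\begin{equation}\label{eq:rho}
\kappa=L/\mu,\qquad\rho=\sqrt{d/(N\mu)} .
\end{equation}

\paragraph{Langevin algorithms.}
If all $f_i\in\mathcal S_{\mu,L}$, then $\rho$ is the natural length scale of $\pi$. A central processor could run the Euler scheme with stepsize $\eta\le1/L$ for the diffusion $dX=-N^{-1}\nabla f(X)dt+\sqrt{2/N}\,d\mathsf B_t$. For $f\in C^2$ its bias is at most $6\eta L\rho$ \cite[Theorem~1]{PeW}. This is our benchmark.

\paragraph{Decentralized setting and hitting times.}
Let $N\ge2$ and let $W$ be a symmetric, doubly stochastic, irreducible matrix with positive diagonal. On $1_N^\perp$, the matrix $I-W$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N<2$ with orthonormal eigenvectors $\phi_2,\dots,\phi_N$. Define
\begin{equation}\label{eq:H}
\tau=\frac1{\lambda_2},\qquad H_i=N\sum_{m=2}^N\frac{\phi_m(i)^2}{\lambda_m},\qquad
H=\Big(\frac1N\sum_iH_i^2\Big)^{1/2},\qquad\Hm=\max_iH_i .
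\end{equation}
Then $H_i$ is the expected time for the Markov chain $W$, started uniformly, to hit $i$ \cite[Chapter~2]{AF}. Since $N^{-1}\sum_iH_i=\sum_m1/\lambda_m$, we have
\begin{equation}\label{eq:Hfacts}
\frac12<\tau\vee\frac{N-1}2\le\frac1N\sum_iH_i\le H\le\Hm\le N\tau,\qquad\tau>\frac12 .
\end{equation}
With the usual weights, $H$ has order $N$ on a complete graph and order $N^2$ on a ring or a star. The ratio $\Lambda=(\Hm/H)^2$ lies in $[1,N]$ and equals $1$ if $W$ is vertex-transitive.

\section{EXTRA Langevin Algorithms}

Let $F(x)=\sum_if_i(x_i)$, $\xs=1_N\otimes x_*$, $\tW=hI+(1-h)W$ and $U=\tW-W=h(I-W)$. Generalized EXTRA SGLD \cite{GIWZ} is the recursion
\begin{align}
x^{k+1}&=\tW x^k-\eta\big(\nabla F(x^k)+v^k+\xi^k\big)+\sqrt{2\eta}\,w^{k+1},\label{eq:x}\\
v^{k+1}&=v^k-U\big(v^k+\nabla F(x^k)+\xi^k-Bx^k\big)+\sqrt{2/\eta}\,Uw^{k+1}.\label{eq:v}
\end{align}
Here $\xi^k$ is the gradient noise and the $w_i^k$ are i.i.d.\ $\mathcal N(0,I_d)$. The initial state is square integrable, and $\bar v^0=0$ as in \cite{GIWZ}. Since $1_N^TU=0$, we have $\bar v^k=0$ for all $k$. Let $\F_k$ be generated by the initial state, $(\xi^l)_{l<k}$ and $(w^l)_{l\le k}$.

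\begin{assumption}\label{as:f}
$f_i\in\mathcal S_{\mu,L}$ for every $i$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given $\F_k$, the vectors $\xi_1^k,\dots,\xi_N^k$ are independent and centered, and $w^{k+1}$ is independent of $(\F_k,\xi^k)$. Moreover $\E|\xi_i^k|^2\le\sigma^2<\infty$ and $\E|\xi_i^k|^4\le\sigma_4^4$, where $\sigma\le\sigma_4\le\infty$.
\end{assumption}

The value $\sigma_4=\infty$ is allowed, so only a second moment is required.

\begin{assumption}\label{as:mix}
We have $h\in(0,1/2]$ and $\tW\succ0$. Further, $B=\theta\tW/\eta+B_0$, where $\theta\in[0,1]$, $B_01_N\in\operatorname{span}\{1_N\}$ and $|B_0|_\op\le L$.
\end{assumption}

The original EXTRA method has $h=1/2$, $\theta=1$ and $B_0=0$. A matrix $B$ that does not depend on $\eta$ corresponds to $\theta=0$. The condition on $B_01_N$ says that $UB\xs=0$, which is also used in \cite{GIWZ}. The bound $|B_0|_\op\le L$ is a normalization: for a larger $B_0$, replace $L$ by $L\vee|B_0|_\op$ throughout.

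We also consider \emph{shared noise}, meaning that $w_i^k=w_0^k/\sqrt N$ for all $i$, with $w_0^k$ i.i.d.\ $\mathcal N(0,I_d)$. The agents can arrange this by agreeing once on a random seed. In both versions $\bar w^k\sim\mathcal N(0,I_d/N)$ is independent of $\tilde w^k$. The noises are independent unless we say otherwise.

\section{Convergence Analysis}

The two quantities estimated in \cite[Theorem~4]{GIWZ} are the summands of
\[
\mathrm{Err}_K=\Wd\big(\Law(\bar x^K),\pi\big)+\frac1N\sum_{i=1}^N\Wd\big(\Law(x_i^K),\pi\big).
\]
Table~\ref{tab} defines the remaining constants.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\toprule
\emph{Constant}&\emph{Role}\\
\midrule
$\zeta=\eta LH$&bias relative to $\rho$\\
$\gamma=\frac1{16}\big(\eta\mu\wedge\frac h\tau\big)$&geometric rate\\
$D_0=\sqrt\kappa\,\big(\|x^0-\xs\|_N+\eta\tau\|v^0+\nabla F(\xs)\|_N\big)+\sqrt{d/\mu}$&initial error\\
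$\Sigma=\big(\eta\sigma\sqrt{LH}+(\sigma\sqrt\eta\wedge\sigma_4^2\eta)\big)/\sqrt{N\mu}$&gradient noise\\
\bottomrule
\end{tabular}
\caption{Constants in the main results; see also \eqref{eq:rho} and \eqref{eq:H}.}\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
There is a universal constant $c_0\in(0,1/8]$ with the following property. Suppose Assumptions~\ref{as:f}--\ref{as:mix} hold and $0<\eta\le c_0/(L\tau)$. Then for every $K\ge0$,
\begin{equation}\label{eq:main}
\mathrm{Err}_K\lesssim D_0e^{-\gamma K}+(\zeta\wedge\sqrt\zeta)\,\rho+\Sigma .
\end{equation}
Moreover, for every agent $i$ with $\eta L\sqrt{\tau H_i}\le1$,
\begin{equation}\label{eq:agent}
\Wd\big(\Law(x_i^K),\pi\big)\lesssim\sqrt ND_0e^{-\gamma K}+\eta L\Big(H+\frac{H_i}{\sqrt\kappa}\Big)\rho+\Sigma+\eta\sigma\sqrt{\frac{H_i}N}.
\end{equation}
\end{theorem}

The bias is $O(\eta)$ as soon as $\sigma_4<\infty$. Under a variance bound alone, the order $\sigma\sqrt\eta$ cannot be improved even for a single agent \cite[Lemma~1]{PaWb}. The next theorem shows that the exact-gradient terms are sharp.

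\begin{theorem}\label{thm:lower}
There is a universal $N_0$ with the following property. Let $N\ge N_0$ and $0<\mu\le L$, let $W,h,\theta,B_0$ satisfy Assumption~\ref{as:mix}, and let $d\ge1+\Lambda$. Then there are $f_1,\dots,f_N\in\mathcal S_{\mu,L}$ such that, with exact gradients and any initial state,
\begin{equation}\label{eq:lower}
\liminf_{\eta\to0}\ \frac1\eta\,\liminf_{K\to\infty}\ \max_i\Wd\big(\Law(x_i^K),\pi\big)\gtrsim L\Big(H+\frac{\Hm}{\sqrt\kappa}\Big)\rho .
\end{equation}
If $\kappa\ge4\Lambda$, the same lower bound holds for $\bar x^K$ and for each single agent. For any $\kappa$ and $d$, the identical potentials $f_i(x)=L|x|^2/2$ give \eqref{eq:lower} with right side $L\Hm\rho/\sqrt\kappa$.
\end{theorem}

Since $H\ge(N-1)/2$, the worst-case bias exceeds the centralized benchmark by a factor of order at least $N$, even on a complete graph. No choice of $h,\theta,B_0$ avoids this. Sharing the noise does.

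\begin{theorem}\label{thm:shared}
With shared noise and under the hypotheses of Theorem~\ref{thm:main}, for every $K\ge0$,
\begin{equation}
\mathrm{Err}_K\lesssim D_0e^{-\gamma K}+\Big(\eta L+\frac{(\eta L)^{3/2}\,\tau}{\sqrt{h(\theta+1/\tau)}}\Big)\rho+\Sigma .
\end{equation}
\end{theorem}

\section{Comparison with Earlier Bounds and with DE-SGLD}

The bias bound of \cite[Theorem~4]{GIWZ} is at least $2\kappa\sqrt{\eta\tau d}$. By \eqref{eq:Hfacts}, $\sqrt\zeta\rho\le\sqrt{\kappa\eta\tau d}$. So the middle term of \eqref{eq:main} gains a factor $\sqrt\kappa$ at every admissible stepsize, and it changes the order in $\eta$ once $\zeta\le1$. The bias bound in \cite{GIWZ} also contains $|\nabla F(\xs)|$ and the initial state. Here both decay. Their rate $\gamma$ involves the relaxation time $\tau/h$ of the dual variable, whose counterpart in \cite{GIWZ} enters the burn-in time $K_0$.

Up to the universal constant, our stepsize condition is one of those imposed in \cite{GIWZ}. The condition on $h$ there implies $h\le1/(24(\kappa+|B|_\op^2))$. This excludes $h=1/2$ and forces $h=O(\eta^2)$ when $B=\tW/\eta$. We need no such condition.

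\begin{proposition}\label{prop:comp}
Let $h=1/2$ and $0<\ep\le\rho$, and let $\tilde O$ hide a factor $\log(2D_0/\ep)$.

(1) If $\sigma_4<\infty$, a suitable stepsize gives $\mathrm{Err}_K\le\ep$ with
\[
K=\tilde O\Big(\frac{LH\sqrt d+\sigma_4^2}{\ep\,\mu^{3/2}\sqrt N}\Big).
\]

(2) With shared noise, exact gradients and $\theta=1$, a suitable stepsize gives $\mathrm{Err}_K\le\ep$ with
\[
K=\tilde O\Big(\frac{\kappa\rho}\ep+\kappa\Big(\frac{\tau\rho}\ep\Big)^{2/3}+\kappa\tau\Big).
\]

(3) Consider DE-SGLD, $x^{k+1}=Wx^k-\eta\nabla F(x^k)+\sqrt{2\eta}w^{k+1}$, with either kind of noise. Let $f_i(x)=\frac\mu2|x-\phi_2(i)z|^2$ for any $z\in\R^d$, and let $\eta\mu<2-\lambda_N$. Then
\[
\liminf_{K\to\infty}\Wd\big(\Law(x_i^K),\pi\big)\ge\frac{\eta\tau}{1+\eta\mu\tau}\,|\nabla f_i(x_*)| .
\]
\end{proposition}

The leading term in (2) is the centralized complexity of \cite{PeW}. By (3) and Theorem~\ref{thm:lower}, neither shared noise nor the EXTRA correction removes the first-order network bias on its own.

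\section{Proof of the Main Results}

The technical results stated in this section are proved in the appendices. They hold for both kinds of noise under the hypotheses of Theorem~\ref{thm:main}. In particular, $\eta L\le1/4$.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The disagreement as a linear filter}

For $\lambda\in\{\lambda_2,\dots,\lambda_N\}$ put $c(\lambda)=(1-(1-h)\lambda)(1-(1-\theta)h\lambda)$, and define
\[
Q_{-1}(\lambda)=0,\qquad Q_0(\lambda)=1,\qquad Q_{j+1}(\lambda)=(2-\lambda)Q_j(\lambda)-c(\lambda)Q_{j-1}(\lambda).
\]
Let $Q_j=\sum_{m\ge2}Q_j(\lambda_m)\phi_m\phi_m^T$, $G_j=Q_j-Q_{j-1}$ and $G_j'=UQ_{j-1}$. These symmetric matrices annihilate $1_N$. Sums over $j$ start at $0$.

\begin{lemma}\label{lem:rep}
Let $u^k=-\eta(\nabla F(x^k)-\nabla F(\xs))-\eta\xi^k+\sqrt{2\eta}w^{k+1}$. For all $k\ge0$,
\[
\tilde x^k=(G_k+G_k')x^0-\eta Q_{k-1}\big(v^0+\nabla F(\xs)\big)+\sum_{j<k}\big(G_ju^{k-1-j}-\eta G_j'B_0\tilde x^{k-1-j}\big).
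\]
\end{lemma}

The hitting times enter through the following estimates.

\begin{lemma}\label{lem:G}
Let $\gamma_0=h/(16\tau)\ge\gamma$. For all agents $i$, all $k\ge0$ and all $m\ge2$,
\begin{gather}
|G_k|_\op+|G_k'|_\op+\tau^{-1}|Q_{k-1}|_\op\lesssim e^{-\gamma_0k},\label{eq:Ga}\\
\sum_je^{\gamma_0j}\big(|G_j|_\op+|G_j'|_\op\big)\lesssim\tau,\qquad
\sum_je^{\gamma_0j}\big(|G_j|_i+|G_j'|_i\big)\lesssim\sqrt{\frac{\tau H_i}N},\label{eq:Gb}\\
\sum_{j\ge k}|G_j|_i^2\lesssim\frac{H_i}N\Big(e^{-2\gamma_0k}\wedge\frac\tau{k+1}\Big),\qquad
\sum_j|G_j|_i^2\ge\frac{H_i}{2N},\label{eq:Gc}\\
\sum_jQ_j(\lambda_m)^2\le\frac{6\tau^2}{h(\theta+1/\tau)}.\label{eq:Gd}
\end{gather}
\end{lemma}

\subsubsection{The reference process}

Extend $(w^k)$ to $k\le0$ by independent copies. Let $n=\lceil1/(\eta L)\rceil$ and
\begin{equation}\label{eq:Z}
Z^k=\sqrt{2\eta}\sum_{j<n}G_jw^{k-j}.
\end{equation}
This stationary sequence depends only on the $\tilde w^l$, and $\bar Z^k=0$. The truncation at lag $n$ keeps our bounds uniform in $h$. We have $Z_i^k\sim\mathcal N(0,s_iI_d)$, where $s_i=0$ for shared noise, and otherwise
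\begin{equation}\label{eq:s}
0<s_i=2\eta\sum_{j<n}|G_j|_i^2\lesssim\eta H_i/N .
\end{equation}
Define
\[
f_s(y)=\sum_i\E f_i(y+Z_i^0)\in\mathcal S_{N\mu,NL},\qquad\pi_s\propto e^{-f_s},\qquad b=\nabla f_s/N .
\]

\begin{lemma}\label{lem:smooth}
Let $s=(N^{-1}\sum_is_i^2)^{1/2}$. Then
\[
\Wd(\pi_s,\pi)\le\big(NLs\wedge\sqrt{NLs}\big)\rho,\qquad
\Wd\big(\pi_s*\mathcal N(0,s_iI_d),\pi_s\big)\le\big(NLs_i\wedge\sqrt{NLs_i}\big)\frac\rho{\sqrt\kappa}.
\]
\end{lemma}

Averaging \eqref{eq:x} over the agents gives
\begin{equation}\label{eq:avg}
\bar x^{k+1}=\bar x^k-\frac\eta N\sum_i\nabla f_i(x_i^k)+A_{k+1},\qquad A_{k+1}=\sqrt{2\eta}\,\bar w^{k+1}-\eta\bar\xi^k .
\end{equation}

\begin{lemma}\label{lem:couple}
After enlarging the filtration by independent randomness, which preserves Assumption~\ref{as:noise}, there is a stationary solution of
\[
dY(t)=-b(Y(t))dt+\sqrt{2/N}\,d\mathsf B_t,\qquad Y(0)\sim\pi_s,
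\]
with the following properties. It is independent of $(\tilde w^l)_{l\in\mathbb Z}$. The vectors $Y_k=Y(k\eta)$ and $Z^k$ are $\F_k$-measurable. The increments of $\mathsf B$ after time $k\eta$ and $(\tilde w^l)_{l>k}$ are jointly independent of $\F_k$. Finally, $A_{k+1}'=\sqrt{2/N}(\mathsf B_{(k+1)\eta}-\mathsf B_{k\eta})$ satisfies
\[
\|A_{k+1}-A_{k+1}'\|\le(\eta\sigma\wedge\eta^{3/2}\sigma_4^2)/\sqrt N .
\]
\end{lemma}

The reference process is $p^k=1_N\otimes Y_k+Z^k$. Put
\[
e_k=\bar x^k-Y_k,\qquad r^k=\tilde x^k-Z^k,\qquad\delta^k=\nabla F(x^k)-\nabla F(p^k).
\]
Then $x^k-p^k=1_N\otimes e_k+r^k$, and the two summands are orthogonal.

\subsubsection{$L^2$ distance between the iterates and the reference process}

We begin with the average. Let $Z^{0,j}$ be $Z^0$ with $w^{-j}$ replaced by an independent copy, and set
\begin{equation}\label{eq:Theta}
\Theta=\sum_{j<n}\Big\|\frac1N\sum_i\big(\nabla f_i(Y_0+Z_i^0)-\nabla f_i(Y_0+Z_i^{0,j})\big)\Big\| .
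\end{equation}
This is a dependence measure in the sense of Wu \cite{Wu}. Since $\|Z_i^0-Z_i^{0,j}\|\le2\sqrt{\eta d}\,|G_j|_i$, estimate \eqref{eq:Gb} yields
\begin{equation}\label{eq:Thetabd}
\Theta\sqrt{\eta/\mu}\lesssim\eta L\sqrt{\tau H}\,\rho .
\end{equation}

\begin{proposition}\label{prop:local}
There are an adapted sequence $q_k$ and martingale differences $M_{k+1}$ such that
\begin{equation}\label{eq:e}
e_{k+1}-q_{k+1}=e_k-q_k-\eta\bar\delta^k+M_{k+1}
\end{equation}
and
\begin{equation}\label{eq:local}
\mathfrak e:=\sqrt\kappa\sup_k\|q_k\|+\frac{\sup_k\|M_k\|}{\sqrt{\eta\mu}}
\lesssim\eta L\rho+\Theta\sqrt{\frac\eta\mu}+\frac{\sigma\sqrt\eta\wedge\sigma_4^2\eta}{\sqrt{N\mu}} .
\end{equation}
\end{proposition}

For the disagreement, Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:r}
r^k=a^k-\eta\sum_{j<k}\big(G_j\delta^{k-1-j}+G_j'B_0r^{k-1-j}\big),
\end{equation}
where $a^k$ is the sum of the four terms
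\begin{align*}
a^k_{\rm ini}&=(G_k+G_k')(x^0-\xs)-\eta Q_{k-1}\big(v^0+\nabla F(\xs)\big)-\sqrt{2\eta}\sum_{k\le j<n}G_jw^{k-j},\\
a^k_{\rm tail}&=\sqrt{2\eta}\sum_{n\le j<k}G_jw^{k-j},\qquad\qquad
a^k_{\rm sg}=-\eta\sum_{j<k}G_j\xi^{k-1-j},\\
a^k_{\rm gr}&=-\eta\sum_{j<k}\Big(G_j\big(\nabla F(p^{k-1-j})-\nabla F(\xs)\big)+G_j'B_0Z^{k-1-j}\Big).
\end{align*}

\begin{lemma}\label{lem:a}
We have $\|e_0\|\lesssim D_0$, $\sqrt\kappa\|a^k_{\rm ini}\|_N\lesssim D_0e^{-\gamma k}$, and
\begin{gather*}
\|(a^k_{\rm tail})_i\|\lesssim\eta L\sqrt{\tau H_i}\,\frac\rho{\sqrt\kappa},\qquad
\|(a^k_{\rm sg})_i\|\lesssim\eta\sigma\sqrt{\frac{H_i}N},\\
\|a^k_{\rm gr}\|_N\lesssim\eta L\tau(1+\sqrt\zeta)\frac\rho{\sqrt\kappa},\qquad
\|(a^k_{\rm gr})_i\|\lesssim\eta L\sqrt{\tau H_i}\,(1+\sqrt\zeta)\frac\rho{\sqrt\kappa}.
\end{gather*}
\end{lemma}

The next result closes the feedback loop between \eqref{eq:e} and \eqref{eq:r}. It is the step that fixes $c_0$.

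\begin{proposition}\label{prop:stab}
Suppose $\|a^k\|_N\le\mathfrak a+\mathfrak a_0e^{-\gamma k}$ for all $k$, and let
$R_k=(\|e_0\|+\sqrt\kappa\,\mathfrak a_0)e^{-\gamma k}+\sqrt\kappa\,\mathfrak a+\mathfrak e$.
If $c_0$ is small enough, then for all $k$ and $i$,
\[
\|e_k\|+\|r^k\|_N\lesssim R_k,\qquad\|r_i^k\|\lesssim\|a_i^k\|+\eta L\sqrt{\tau H_i}\,R_k .
\]
\end{proposition}

\subsubsection{Completing the proof of Theorem~\ref{thm:main}}

We have $\eta L/2\le\eta L\tau\le\zeta\wedge1$. Hence $\eta L$, $\eta L\sqrt{\tau H}$ and $\eta L\tau(1+\sqrt\zeta)$ are all $\lesssim\zeta\wedge\sqrt\zeta$. By Lemma~\ref{lem:a}, \eqref{eq:Thetabd} and \eqref{eq:local}, Proposition~\ref{prop:stab} applies with
\[
R_k\lesssim D_0e^{-\gamma k}+(\zeta\wedge\sqrt\zeta)\rho+\Sigma .
\]
As $Y_K$ and $Z^K$ are independent, $p_i^K$ has law $\pi_s*\mathcal N(0,s_iI_d)$. Therefore
\begin{align}
\Wd(\Law(\bar x^K),\pi)&\le\|e_K\|+\Wd(\pi_s,\pi),\nonumber\\
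\Wd(\Law(x_i^K),\pi)&\le\|e_K\|+\|r_i^K\|+\Wd\big(\pi_s*\mathcal N(0,s_iI_d),\pi_s\big)+\Wd(\pi_s,\pi).\label{eq:tri}
\end{align}
By \eqref{eq:s}, $NLs_i\lesssim\eta LH_i$ and $NLs\lesssim\zeta$. Apply Lemma~\ref{lem:smooth} and average over $i$, using the concavity of $t\wedge\sqrt t$. This proves \eqref{eq:main}.

For \eqref{eq:agent}, note that $\|(a^K_{\rm ini})_i\|\le\sqrt N\|a^K_{\rm ini}\|_N$ and
\[
\eta L\sqrt{\tau H_i}(1+\sqrt\zeta)=\eta L\sqrt{\tau H_i}+\sqrt{\eta L\tau}\,\eta L\sqrt{HH_i}\le\eta L(H+H_i).
\]
Insert Lemma~\ref{lem:a} and the second bound of Proposition~\ref{prop:stab} into \eqref{eq:tri}, and use $\eta L\sqrt{\tau H_i}\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants in $O(\cdot)$ may depend on everything except $\eta$ and $k$. Put $\Delta_i=\limsup_k(\|e_k\|+\|r_i^k\|)$. Since $n\to\infty$ as $\eta\to0$, \eqref{eq:Gc} gives
\begin{equation}\label{eq:slow}
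\liminf_{\eta\to0}s_i/\eta\ge H_i/N,\qquad\sup_k\|a^k_{\rm tail}\|_N=O(\eta^{3/2}).
\end{equation}

\emph{Step 1: accuracy of the reference process.}
Proposition~\ref{prop:stab}, Lemma~\ref{lem:a}, \eqref{eq:Thetabd} and \eqref{eq:local} give, for any potentials,
\begin{equation}\label{eq:D1}
\Delta_i\lesssim\eta L\sqrt{\tau(H+H_i/\kappa)}\,\rho+O(\eta^{3/2}).
\end{equation}
If all $f_i$ are equal and have a Lipschitz Hessian, we claim that
\begin{equation}\label{eq:D2}
\Delta_i\lesssim\eta L\rho+O(\eta^{3/2}).
\end{equation}
Indeed, $G_j$ then annihilates $\nabla F(1_N\otimes y)$ for every $y$. So $\nabla F(\xs)$ may be replaced by $\nabla F(1_N\otimes Y_{k-1-j})$ in $a^k_{\rm gr}$, and $\|a^k_{\rm gr}\|_N\lesssim\eta L\tau\|Z^0\|_N=O(\eta^{3/2})$. Next, expand the gradients in \eqref{eq:Theta} around $Y_0$. The linear terms cancel because $\sum_i(Z_i^0-Z_i^{0,j})=0$. The remainder is $O(\sum_i(|Z_i^0|+|Z_i^{0,j}|)|Z_i^0-Z_i^{0,j}|)$, and by Gaussian fourth moments its $L^2$ norm is $O(\eta|G_j|_\op)$, uniformly in $j$. Thus $\Theta=O(\eta)$. Together with \eqref{eq:slow}, this gives \eqref{eq:D2}.

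\emph{Step 2: identical quadratics.}
Let $f_i(x)=L|x|^2/2$. Then $\pi_s=\pi=\mathcal N(0,I_d/(NL))$. We may use \eqref{eq:D2} with $\mu$ replaced by $L$, so $\Delta_i\lesssim\eta\sqrt{Ld/N}+O(\eta^{3/2})$. By \eqref{eq:slow},
\[
\Wd(\Law(p_i^k),\pi)=\sqrt d\Big(\sqrt{\tfrac1{NL}+s_i}-\sqrt{\tfrac1{NL}}\Big)\ge\big(\tfrac12-o(1)\big)\eta H_i\sqrt{Ld/N}.
\]
Take $i$ with $H_i=\Hm\ge(N-1)/2$. For $N_0$ large, the triangle inequality proves the last assertion of the theorem, since $\sqrt{Ld/N}=L\rho/\sqrt\kappa$. It also proves \eqref{eq:lower} when $\kappa<4\Lambda$, because then $H\le2\Hm/\sqrt\kappa$. From now on let $\kappa\ge4\Lambda$. Then $\Hm/\sqrt\kappa\le H$, and it suffices to obtain the lower bound $LH\rho$.

\emph{Step 3: a family of potentials.}
Let $m=d-1$, $\alpha=3N\mu/2$ and $\beta=3NL/4$, so that $\alpha\le\beta/2$. Use the coordinates $u=\sqrt\alpha\,x_{(1)}\in\R$ and $y=\sqrt\beta\,(x_{(2)},\dots,x_{(d)})\in\R^m$ for $x\in\R^d$. Take numbers $0\le c_i\le\sqrt\Lambda$ with $N^{-1}\sum_ic_i^2=1$, and put $\omega_i=c_i/\sqrt m\le1$. For $0<\epsilon\le1/9$ define
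\[
f_i=\frac1N\Big(\frac{(1+c_i^2)u^2+|y|^2}2+\epsilon\sin(\omega_iu)\,\Xi(y)\Big),\qquad
\Xi(y)=\sum_{l=1}^m(\cos y_l-e^{-1/2}).
\]
Since $|\Xi|\le2m$, the Hessian form of $\sin(\omega_iu)\Xi(y)$ in a direction $(u',y')$ has modulus at most
\[
2c_i^2u'^2+2c_i|u'||y'|+|y'|^2\le3(c_i^2u'^2+|y'|^2).
\]
In the original coordinates this gives
\[
\operatorname{diag}\big(\mu(1+c_i^2),\tfrac L2I_m\big)\preceq\nabla^2f_i\preceq\operatorname{diag}\big(2\mu(1+c_i^2),LI_m\big).
\]
Hence $f_i\in\mathcal S_{\mu,L}$, because $\kappa\ge4\Lambda$.

\emph{Step 4: smoothing shifts the mean.}
Convolution with $\mathcal N(0,s_iI_d)$ adds a constant to a quadratic. It multiplies $\sin(\omega_iu)$ by $e^{-\alpha\omega_i^2s_i/2}$ and $\cos y_l$ by $e^{-\beta s_i/2}$. So, uniformly on $\R^d$,
\[
f_s-f=\text{const}-\frac\epsilon{2N}\sum_is_i\Psi_i+O(\eta^2),\qquad
\Psi_i=\sin(\omega_iu)\Big(\beta\sum_l\cos y_l+\alpha\omega_i^2\,\Xi(y)\Big).
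\]
The $\Psi_i$ are bounded, and therefore
\[
\E_{\pi_s}u-\E_\pi u=\frac\epsilon{2N}\sum_is_i\operatorname{Cov}_\pi(u,\Psi_i)+O(\eta^2).
\]
Let $\pi^\circ$ be the target for $\epsilon=0$. Under it, $u\sim\mathcal N(0,1/2)$ and $y\sim\mathcal N(0,I_m)$ are independent, and
\[
\operatorname{Cov}_{\pi^\circ}(u,\Psi_i)=\tfrac12\omega_ie^{-\omega_i^2/4}\,\beta me^{-1/2}\ge\omega_i\beta m/5 .
\]
The density $d\pi/d\pi^\circ$ is proportional to $e^{-\epsilon T}$, where $T=N^{-1}\sum_i\sin(\omega_iu)\Xi(y)$ satisfies $|T|\le(u^2+\Xi^2/m)/2$. By Hoeffding's inequality, $\Xi/\sqrt m$ is sub-Gaussian under $\pi^\circ$ with a universal constant. So $|T|$ has a universally bounded exponential moment, and $\|d\pi/d\pi^\circ-1\|_{L^2(\pi^\circ)}\lesssim\epsilon$ for $\epsilon$ below a universal constant. As $|\Psi_i|\le2\omega_i\beta m|u|$, Cauchy--Schwarz shows that the covariances under $\pi$ and $\pi^\circ$ differ by at most $C\epsilon\omega_i\beta m$, with $C$ universal. Fix a universal $\epsilon$ with $C\epsilon\le1/10$. Then \eqref{eq:slow} gives
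\begin{equation}\label{eq:shift}
\liminf_{\eta\to0}\frac{|\E_{\pi_s}x-\E_\pi x|}\eta\ge\frac{\epsilon\beta}{20N}\sqrt{\frac m\alpha}\cdot\frac1N\sum_ic_iH_i\gtrsim L\rho\cdot\frac1N\sum_ic_iH_i .
\end{equation}

\emph{Step 5: choice of the $c_i$.}
The distance $\Wd$ dominates the distance between means, and $\E p_i^k=\E Y_k=\E_{\pi_s}x$. So both $\liminf_K\Wd(\Law(x_i^K),\pi)$ and $\liminf_K\Wd(\Law(\bar x^K),\pi)$ are at least $|\E_{\pi_s}x-\E_\pi x|-\Delta_i$.

Let $\epsilon_1>0$ be a small universal constant. If $\tau\le\epsilon_1H$, take $c_i=H_i/H$. The right side of \eqref{eq:shift} is then $LH\rho$, while \eqref{eq:D1} gives $\Delta_i\lesssim\sqrt{\epsilon_1}\eta LH\rho+O(\eta^{3/2})$. This proves the claim once $\epsilon_1$ is fixed small enough.

If $\tau>\epsilon_1H$, take all $c_i=1$. By \eqref{eq:Hfacts}, the right side of \eqref{eq:shift} is at least $\epsilon_1LH\rho$. The $f_i$ are now equal, so \eqref{eq:D2} applies. Since $H\ge(N-1)/2$, the claim follows for $N_0$ large. \qed

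\subsection{Proof of Theorem~\ref{thm:shared}}

With shared noise, $Z^k=0$, $\pi_s=\pi$, $\Theta=0$ and $a^k_{\rm tail}=0$. Thus $\mathrm{Err}_K\le2\|e_K\|+\|r^K\|_N$, and only the bound on $a^k_{\rm gr}$ needs improvement. Let $\psi(y)=\nabla F(1_N\otimes y)-\nabla F(\xs)$ and $J_l=\psi(Y_{l+1})-\psi(Y_l)$. Since $G_j=Q_j-Q_{j-1}$, summation by parts gives
\[
a^k_{\rm gr}=-\eta Q_{k-1}\psi(Y_0)-\eta\sum_{j<k-1}Q_jJ_{k-2-j}.
\]
By \eqref{eq:Ga} and \eqref{eq:moment} below, the first term has norm $\lesssim\eta\tau\sqrt{Ld/N}e^{-\gamma k}\le D_0e^{-\gamma k}/\sqrt\kappa$.

For the second term, consider one scalar coordinate $\varphi$ of $\psi$ in the eigenbasis of $W$, with increments $J_l^\varphi$. The transition operator $P$ of $(Y_k)$ is self-adjoint on $L^2(\pi)$ and satisfies $0\preceq P\preceq I$. Hence
\[
\E(J_0^\varphi)^2=2\langle\varphi,(I-P)\varphi\rangle,\qquad
\E[J_0^\varphi J_l^\varphi]=-\langle\varphi,P^{l-1}(I-P)^2\varphi\rangle\le0\quad(l\ge1).
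\]
Summing, we find that the absolute row sums of the covariance matrix of $(J_l^\varphi)$ are at most $2\E(J_0^\varphi)^2$. The same bound holds for its operator norm. By \eqref{eq:incr} below, $\|J_0\|_N^2\le2L^2\eta d/N$. With \eqref{eq:Gd} we obtain
\[
\kappa\,\Big\|\eta\sum_{j<k-1}Q_jJ_{k-2-j}\Big\|_N^2\le\kappa\eta^2\cdot\frac{12\tau^2}{h(\theta+1/\tau)}\cdot\frac{2L^2\eta d}N=\frac{24(\eta L)^3\tau^2\rho^2}{h(\theta+1/\tau)}.
\]
Proposition~\ref{prop:stab} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}

Let $c>0$ be a small universal constant. For (1), take $\eta=c\,\ep\sqrt{N\mu}/(LH\sqrt d+\sigma_4^2)$ and use $2\sigma\sqrt{LH}\le\sigma_4^2+LH$. For (2), take $\eta L=c\min\{\ep/\rho,(\ep/(\rho\tau))^{2/3},1/\tau\}$. In both cases $\eta L\tau\le c$ and $\gamma=\eta\mu/16$. The bias in Theorem~\ref{thm:main}, respectively Theorem~\ref{thm:shared}, is at most $\ep/2$. So $K=\tilde O(1/(\eta\mu))$ suffices.

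In (3), $\pi$ is centered, $x_*=0$ and $\E x^{k+1}=(W-\eta\mu I)\E x^k+\eta\mu\,\phi_2\otimes z$. Hence $\E x_i^k\to\eta\mu\phi_2(i)z/(\lambda_2+\eta\mu)$. Comparing means gives the bound. \qed

\section{Conclusion}

The dual variable of generalized EXTRA SGLD cancels the bias due to the heterogeneity $\nabla F(\xs)$. It does not cancel the smoothing of the local potentials by independent Gaussian noises. That effect is of first order in the stepsize, and its worst-case size is given by the hitting times of the network. Sharing the noise removes it. We have not optimized the universal constants, and we make no sharpness claim for the network dependence of $\Sigma$ or for dimensions $d<1+\Lambda$.

\appendix

\section{Proofs of the Key Technical Results}

\subsection{Proof of Proposition~\ref{prop:local}}

Define
\[
T_k=\int_0^\eta\big(b(Y(k\eta+t))-b(Y_k)\big)dt,\qquad\Phi_k=\frac1N\sum_i\nabla f_i(Y_k+Z_i^k)-b(Y_k).
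\]
Then $Y_{k+1}=Y_k-\eta b(Y_k)-T_k+A_{k+1}'$. Subtracting this from \eqref{eq:avg} gives
\begin{equation}\label{eq:eraw}
e_{k+1}=e_k-\eta\bar\delta^k+T_k-\eta\Phi_k+(A_{k+1}-A_{k+1}').
\end{equation}

\emph{The term $T_k$.} This step follows \cite{PeW}. Let $P_t=e^{t\mathcal A}$ be the semigroup of $Y$. It is self-adjoint on $L^2(\pi_s)$, with Dirichlet form $N^{-1}\int|\nabla\varphi|^2d\pi_s$. Applying $I-P_t\preceq-t\mathcal A$ to the coordinate functions gives
\begin{equation}\label{eq:incr}
\|Y(t)-Y(0)\|^2\le2td/N .
\end{equation}
Thus $\|T_k\|\le\eta L\sqrt{2\eta d/N}$. The function $\Gamma(\lambda)=\int_0^\eta(1-e^{-t\lambda})dt/(1-e^{-\eta\lambda})$, with $\Gamma(0)=\eta/2$, maps $[0,\infty)$ into $[0,\eta]$. Define $g=\Gamma(-\mathcal A)b$ by spectral calculus. Then $(P_\eta-I)g=\int_0^\eta(P_t-I)b\,dt$, so
\[
M_{k+1}'=T_k-g(Y_{k+1})+g(Y_k)
\]
is a martingale difference. Also $\|g(Y_k)\|\le\eta\|b(Y_k)\|\le\eta\sqrt{Ld/N}$, and
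\[
\|g(Y_1)-g(Y_0)\|^2=2\langle g,(I-P_\eta)g\rangle\le2\eta^2\langle b,(I-P_\eta)b\rangle=\eta^2\|b(Y_1)-b(Y_0)\|^2 .
\]
Hence $\|M_{k+1}'\|\le2\eta L\sqrt{2\eta d/N}$.

\emph{The term $\Phi_k$.} Condition on the path of $Y$. By the definition of $b$, the sum $\sum_{k=0}^{t-1}\Phi_k$ is then a centered function of the independent vectors $\tilde w^l$, $-n<l<t$. By stationarity and \eqref{eq:Theta}, resampling one of them changes the sum by at most $\Theta$ in the unconditional $L^2$ norm. The conditional Efron--Stein inequality, averaged over $Y$, gives
\begin{equation}\label{eq:ES}
\Big\|\sum_{k=0}^{t-1}\Phi_k\Big\|\le\sqrt{t+n}\;\Theta,\qquad t\ge1.
\end{equation}
Put $\chi_k=\E[\sum_{j<n}\Phi_{k+j}\mid\F_k]$, so that $\|\chi_k\|\le\sqrt{2n}\,\Theta$. The vector $Z^{k+n}$ is independent of $(\F_k,Y)$, so $\E[\Phi_{k+n}\mid\F_k]=0$. Consequently
\[
\Phi_k=\chi_k-\chi_{k+1}+M_{k+1}'',\qquad M_{k+1}''=\chi_{k+1}-\E[\chi_{k+1}\mid\F_k].
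\]
By Lemma~\ref{lem:couple}, $\chi_k$ is a fixed function of $(Y_k,\tilde w^k,\dots,\tilde w^{k-n+1})$. So the martingale differences $M_k''$ are stationary. Summing the last identity and using \eqref{eq:ES} gives $\sqrt t\,\|M_1''\|\le\sqrt{t+n}\,\Theta+2\|\chi_0\|$. Letting $t\to\infty$, we get $\|M_k''\|\le\Theta$.

Now \eqref{eq:eraw} becomes \eqref{eq:e} with
\[
q_k=g(Y_k)+\eta\chi_k,\qquad M_k=M_k'-\eta M_k''+A_k-A_k' .
\]
Both $A_k$ and $A_k'$ are centered given $\F_{k-1}$. The bounds above, Lemma~\ref{lem:couple} and $n\le2/(\eta L)$ give \eqref{eq:local}. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}

All iterates are square integrable, by induction. Put $\hat e_k=e_k-q_k$. By \eqref{eq:coco} and Young's inequality,
\begin{align*}
\langle\hat e_k,\bar\delta^k\rangle&=\langle x^k-p^k,\delta^k\rangle_N-\langle1_N\otimes q_k+r^k,\delta^k\rangle_N\\
&\ge\frac\mu2|e_k|^2+\frac1{2L}|\delta^k|_N^2-\frac1{4L}|\delta^k|_N^2-L\big(|q_k|^2+|r^k|_N^2\big).
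\end{align*}
Square \eqref{eq:e} and take expectations. Using $|e_k|^2\ge|\hat e_k|^2/2-|q_k|^2$, $|\bar\delta^k|\le|\delta^k|_N$ and $\eta L\le1/4$, we obtain, with $\nu=1-\eta\mu/2$,
\[
\|\hat e_{k+1}\|^2+\frac\eta{4L}\|\delta^k\|_N^2\le\nu\|\hat e_k\|^2+2\eta L\|r^k\|_N^2+3\eta L\|q_k\|^2+\|M_{k+1}\|^2 .
\]
For a sequence $z$, define the seminorms $[z]_k^2=(1-\nu)\sum_{l=0}^k\nu^{k-l}\|z^l\|_N^2$. Iterating the last inequality gives
\[
\|\hat e_{k+1}\|^2+\frac{[\delta]_k^2}{2L\mu}\le\nu^{k+1}\|\hat e_0\|^2+4\kappa[r]_k^2+6\mathfrak e^2 .
\]
Since $\nu e^{2\gamma}\le e^{-3\eta\mu/8}$, it follows that
\begin{equation}\label{eq:gain}
\|\hat e_{k+1}\|+\frac{\sqrt\kappa}L[\delta]_k\lesssim\sqrt\kappa[r]_k+R_k,\qquad\sqrt\kappa[a]_k\lesssim R_k .
\end{equation}
Minkowski's inequality applied to \eqref{eq:r} gives
\[
[r]_k\le[a]_k+\eta\sum_{j<k}\big(|G_j|_\op[\delta]_{k-1-j}+L|G_j'|_\op[r]_{k-1-j}\big).
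\]
Let $S_K=\max_{k\le K}\sqrt\kappa[r]_k/R_k$. We have $R_{k-1-j}\le e^{\gamma(j+1)}R_k$, so \eqref{eq:gain} and \eqref{eq:Gb} yield $S_K\lesssim1+\eta L\tau(S_K+1)$. For $c_0$ small enough this implies $S_K\lesssim1$, uniformly in $K$. Then \eqref{eq:gain} gives $\|e_k\|\lesssim R_k$.

Next, $\|\delta^k\|_N\le L(\|e_k\|+\|r^k\|_N)$. So by \eqref{eq:r}, $S_K'=\max_{k\le K}\|r^k\|_N/R_k$ also satisfies $S_K'\lesssim1+\eta L\tau(S_K'+1)$. Thus $\|r^k\|_N\lesssim R_k$ and $\|\delta^k\|_N\lesssim LR_k$. The bound on $\|r_i^k\|$ now follows from \eqref{eq:r}, \eqref{eq:row} and the row estimate in \eqref{eq:Gb}. \qed

\section{Proofs of Technical Lemmas}

We use the following fact several times \cite[Theorem~8.3.1]{AGS}. If a weakly continuous curve $\nu_t$ of probability measures with finite second moments solves $\partial_t\nu_t+\operatorname{div}(\nu_t\mathsf v_t)=0$, then
\begin{equation}\label{eq:BB}
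\Wd(\nu_{t_0},\nu_{t_1})\le\int_{t_0}^{t_1}\|\mathsf v_t\|_{L^2(\nu_t)}dt .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rep}}

Let $y^k=\eta(v^k+\nabla F(\xs))$. Then \eqref{eq:x} and \eqref{eq:v} read
\[
x^{k+1}=\tW x^k+u^k-y^k,\qquad y^{k+1}=y^k+U(u^k-y^k)+\eta UBx^k .
\]
Eliminating $y$ and using $UB_01_N=0$, we get
\[
x^{k+2}=(I+W)x^{k+1}-\mathsf Cx^k+u^{k+1}-u^k-\eta UB_0\tilde x^k,\qquad\mathsf C=\tW(I-(1-\theta)U).
\]
On $\phi_m$, the matrices $I+W$ and $\mathsf C$ act as $2-\lambda_m$ and $c(\lambda_m)$. So for $k\ge1$,
\[
\tilde x^k=Q_{k-1}x^1-\mathsf CQ_{k-2}x^0+\sum_{l=0}^{k-2}Q_{k-2-l}\big(u^{l+1}-u^l-\eta UB_0\tilde x^l\big).
\]
Insert $x^1=\tW x^0+u^0-y^0$. The coefficient of $u^l$ becomes $G_{k-1-l}$. That of $x^0$ becomes $\tW Q_{k-1}-\mathsf CQ_{k-2}=Q_k-(I-U)Q_{k-1}=G_k+G_k'$. The case $k=0$ is immediate. \qed

\subsection{Proof of Lemma~\ref{lem:G}}

Fix $\lambda=\lambda_m$ and let $G_j(\lambda),G_j'(\lambda)$ be the corresponding eigenvalues. Put $a=1-(1-h)\lambda$, which is positive as $\tW\succ0$. Then $c=c(\lambda)$ satisfies $c>0$ and $1-\lambda\le c\le a\le1-\lambda/2$. Let $z_1,z_2$ be the roots of $\mathsf p(z)=z^2-(2-\lambda)z+c$. We have $\mathsf p(1)=h\lambda(\theta+(1-\theta)(1-a))$, and so
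\begin{equation}\label{eq:p1}
h\lambda(\theta+\lambda)/3\le\mathsf p(1)\le h\lambda(\theta+\lambda).
\end{equation}
Moreover,
\[
Q_j(\lambda)=\sum_{l=0}^jz_1^lz_2^{j-l},\qquad G_j(\lambda)=z_2^j-(1-z_1)Q_{j-1}(\lambda),\qquad G_j'(\lambda)=h\lambda Q_{j-1}(\lambda).
\]
Real roots lie in $(0,1)$, because each of the pairs $z_1,z_2$ and $1-z_1,1-z_2$ has positive sum and positive product. Let $\omega=\lambda\wedge h(\theta+\lambda)\in[h\lambda,\lambda]$. We claim that
\begin{equation}\label{eq:env}
|Q_j(\lambda)|\lesssim\lambda^{-1}e^{-\omega j/8},\qquad
|G_j(\lambda)|+|G_j'(\lambda)|\lesssim E_j(\lambda):=e^{-\lambda j/8}+\frac\omega\lambda e^{-\omega j/8}.
\end{equation}

Suppose first that $|z_1|,|z_2|\le1-\lambda/4$. This includes non-real roots, whose modulus is $\sqrt c$. Then $|Q_j(\lambda)|\le(j+1)e^{-\lambda j/4}\lesssim\lambda^{-1}e^{-\lambda j/8}$. For real roots, $|1-z_1|\le\lambda$. For non-real roots, $|1-z_1|\le\lambda/2+|\operatorname{Im}z_1|$ and $|\operatorname{Im}z_1||Q_{j-1}(\lambda)|=|z_1^j-z_2^j|/2\le|z_1|^j$. In both cases \eqref{eq:env} follows.

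Otherwise we may write $z_1=1-\epsilon$ with $0<\epsilon<\lambda/4$, and $z_2=1-\lambda+\epsilon$. From $\epsilon(\lambda-\epsilon)=\mathsf p(1)$ and \eqref{eq:p1} we get $\omega/3\le\epsilon\le4\omega/3$. Since $z_1-z_2\ge\lambda/2$, we have $0\le Q_{j-1}(\lambda)\le2e^{-\epsilon j}/\lambda$. With $z_2^j\le e^{-3\lambda j/4}$ and $h\le\omega/\lambda$, this gives \eqref{eq:env} again.

As functions of $\lambda$, $\omega$ is nondecreasing and $\omega/\lambda$ is nonincreasing. Hence $E_j(\lambda_m)\le E_j(\lambda_2)$. Since $\gamma_0\le\omega/16$, we also have
\[
e^{\gamma_0j}E_j(\lambda)\le2,\qquad\sum_je^{\gamma_0j}E_j(\lambda)\lesssim\frac1\lambda,\qquad E_j(\lambda)\lesssim\frac1{\lambda(j+1)} .
\]
This proves \eqref{eq:Ga} and the first part of \eqref{eq:Gb}. It also gives $\sum_{j\ge k}E_j(\lambda)^2\lesssim\lambda^{-1}(e^{-2\gamma_0k}\wedge\frac\tau{k+1})$. The upper bound in \eqref{eq:Gc} follows, because $|G_j|_i^2=\sum_m\phi_m(i)^2G_j(\lambda_m)^2$. For the second part of \eqref{eq:Gb}, use $E_j(\lambda_m)^2\le E_j(\lambda_2)E_j(\lambda_m)$ and Cauchy--Schwarz:
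\[
\sum_je^{\gamma_0j}\Big(\sum_m\phi_m(i)^2E_j(\lambda_m)^2\Big)^{\frac12}
\le\Big(\sum_je^{\gamma_0j}E_j(\lambda_2)\Big)^{\frac12}\Big(\sum_{m,j}\phi_m(i)^2e^{\gamma_0j}E_j(\lambda_m)\Big)^{\frac12}\lesssim\sqrt{\frac{\tau H_i}N}.
\]

Finally, let $S_l=\sum_jQ_j(\lambda)Q_{j+l}(\lambda)$. The recursion for $Q_j(\lambda)$ gives the Yule--Walker equations
\[
S_1=(2-\lambda)S_0-cS_1,\qquad S_2=(2-\lambda)S_1-cS_0,\qquad S_0=(2-\lambda)S_1-cS_2+1 .
\]
Their solution satisfies
\[
S_0=\frac{1+c}{(1-c)\,\mathsf p(1)\,\mathsf p(-1)},\qquad\sum_jG_j(\lambda)^2=2(S_0-S_1)=\frac2{(1-c)\,\mathsf p(-1)} .
\]
Now $\lambda/2\le1-c\le\lambda$ and $1+c\le\mathsf p(-1)\le4$. With \eqref{eq:p1}, these give \eqref{eq:Gd} and the lower bound in \eqref{eq:Gc}. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We may assume that all $s_i>0$.

\emph{The bound $\sqrt{NLs}\,\rho$.} Let $X,X'$ be stationary diffusions with drifts $-\nabla f/N$ and $-b$, driven by the same noise $\sqrt{2/N}\,d\mathsf B_t$. For any $z$, \eqref{eq:coco} and Young's inequality give
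\[
\langle X-X',\nabla f_i(X)-\nabla f_i(X'+z)\rangle\ge\frac\mu2|X-X'-z|^2-\frac L2|z|^2 .
\]
Average over $z\sim\mathcal N(0,s_iI_d)$ and over $i$. This yields $\frac d{dt}|X-X'|^2\le-\mu|X-X'|^2+Lsd$. Letting $t\to\infty$ gives $\Wd^2(\pi_s,\pi)\le\kappa sd=NLs\rho^2$.

\emph{The bound $NLs\rho$.} For $t\in(0,1]$, let $f_{i,t}=f_i*\mathcal N(0,ts_iI_d)$, $V=\sum_if_{i,t}$ and $\nu_t\propto e^{-V}$. These functions are smooth, and
\[
\partial_tV=\operatorname{tr}S,\qquad S=\frac12\sum_is_i\nabla^2f_{i,t}.
\]
The matrix $S$ is a bounded Hessian, so $\nabla\operatorname{tr}S=\operatorname{div}S$. Let $\mathcal D=\Delta-\nabla V\cdot\nabla$. For $\psi\in C_c^\infty$, two integrations by parts under $\nu_t$ give
\[
-\E[\operatorname{tr}S\;\mathcal D\psi]=\E\langle\operatorname{div}S,\nabla\psi\rangle=\E\langle S\nabla V,\nabla\psi\rangle-\E\langle S,\nabla^2\psi\rangle_{\rm HS}.
\]
We have $|S|_{\rm HS}\le NLs\sqrt d/2$. Cauchy--Schwarz, first for each form $\nabla^2f_{i,t}$ and then over $i$, gives
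\[
|\langle S\nabla V,\nabla\psi\rangle|\le\frac12\Big(L\sum_is_i^2\Big)^{1/2}|\nabla V|\,\langle\nabla^2V\nabla\psi,\nabla\psi\rangle^{1/2}.
\]
Recall that $\E|\nabla V|^2\le NLd$, and recall Bochner's identity $\E(\mathcal D\psi)^2=\E|\nabla^2\psi|_{\rm HS}^2+\E\langle\nabla^2V\nabla\psi,\nabla\psi\rangle$. It follows that
\[
|\E[\operatorname{tr}S\;\mathcal D\psi]|\le NLs\sqrt d\,\|\mathcal D\psi\|_{L^2(\nu_t)} .
\]
The space $C_c^\infty$ is a core for $\mathcal D$, and $-\mathcal D$ has spectral gap at least $N\mu$ \cite[Chapters~3 and~4]{BGL}. So the functions $\mathcal D\psi$ are dense among the centered elements of $L^2(\nu_t)$. Hence $\varphi=\operatorname{tr}S-\E\operatorname{tr}S$ has norm at most $NLs\sqrt d$.

Solve $-\mathcal Du=\varphi$. Then $\partial_t\nu_t=-\varphi\nu_t=\operatorname{div}(\nu_t\nabla u)$ and $\|\nabla u\|_{L^2(\nu_t)}\le\|\varphi\|_{L^2(\nu_t)}/\sqrt{N\mu}\le NLs\rho$. Apply \eqref{eq:BB} on $[t_0,1]$ and let $t_0\to0$. By the first part, $\nu_{t_0}\to\pi$ in $\Wd$.

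\emph{The convolution bound.} The curve $\nu_t=\pi_s*\mathcal N(0,tI_d)$ has velocity $-\frac12\nabla\log\nu_t$. Its Fisher information is at most that of $\pi_s$, hence at most $NLd$. So \eqref{eq:BB} bounds the distance by $s_i\sqrt{NLd}/2$. The additive coupling bounds it by $\sqrt{s_id}$. Since $\rho/\sqrt\kappa=\sqrt{d/(NL)}$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}

Let $X$ be centered and independent of $\mathsf g\sim\mathcal N(0,I_d)$. The Gaussian convolution inequality of \cite{PaWa}, in the form used in \cite{PaWb}, states that
\begin{equation}\label{eq:conv}
\Wd\big(\Law(\mathsf g+X),\Law(\mathsf g)\big)\le\tfrac12(\E|X|^4)^{1/2}.
\end{equation}
We include a short proof. The curve $\Law(\mathsf g+tX)$ has velocity $\E[X\mid\mathsf g+tX]$. This has the law of $m_{t^2}$, where $m_u=\E[X\mid uX+\mathsf B_u]$ for an independent Brownian motion $\mathsf B$. By the filtering equation, $m_0=0$ and $dm_u=\operatorname{Cov}(X\mid uX+\mathsf B_u)\,d\hat{\mathsf B}_u$ for a Brownian motion $\hat{\mathsf B}$. The Hilbert--Schmidt norm of a covariance matrix is at most its trace, so $\E|m_u|^2\le u\,\E|X|^4$. Now \eqref{eq:BB} gives \eqref{eq:conv}.

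Add $(w^l)_{l\le0}$ and an independent $Y(0)\sim\pi_s$ to $\F_0$. Given $\F_k$, choose an optimal coupling of the conditional law of $A_{k+1}$ with $\mathcal N(0,(2\eta/N)I_d)$. This choice can be made measurably \cite[Corollary~5.22]{Vil}. Use it and a fresh uniform variable to generate $A_{k+1}'$ from $A_{k+1}$. Define $\mathsf B$ on $[k\eta,(k+1)\eta]$ from $A_{k+1}'$ and a fresh Brownian bridge, and add the fresh variables to $\F_{k+1}$.

The vector $\tilde w^{k+1}$ is independent of $\F_k$, $\xi^k$, $\bar w^{k+1}$ and the fresh variables taken together. So, given $\F_k$, the new Brownian segment and $\tilde w^{k+1}$ are independent and have fixed laws. All the independence claims follow by induction.

Conditional independence of the $\xi_i^k$ gives $\E|\bar\xi^k|^2\le\sigma^2/N$ and $\E|\bar\xi^k|^4\le3\sigma_4^4/N^2$. Comparison with the additive coupling yields $\|A_{k+1}-A_{k+1}'\|^2\le\eta^2\sigma^2/N$. Applying \eqref{eq:conv} conditionally, at scale $\sqrt{2\eta/N}$, yields
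\[
\|A_{k+1}-A_{k+1}'\|^2\le\frac N{8\eta}\,\eta^4\,\E|\bar\xi^k|^4\le\frac{\eta^3\sigma_4^4}N .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:a}}

The vector $Z^k$ is centered and independent of $Y_k$, and $\sum_i\nabla f_i(x_*)=0$. Therefore
\[
\E\langle\nabla F(p^k)-\nabla F(\xs),p^k-\xs\rangle_N=\E\langle b(Y_k),Y_k-x_*\rangle+\E\langle\nabla F(p^k)-\nabla F(1_N\otimes Y_k),Z^k\rangle_N .
\]
The first term equals $d/N$. The second is at most $L\|Z^k\|_N^2$, which is $\lesssim\zeta d/N$ by \eqref{eq:s}. So \eqref{eq:coco} gives
\begin{equation}\label{eq:moment}
\mu\|p^k-\xs\|_N^2\vee\frac1L\|\nabla F(p^k)-\nabla F(\xs)\|_N^2\le\frac dN+L\|Z^k\|_N^2\lesssim\frac dN(1+\zeta).
\end{equation}
As $\zeta\le\eta LN\tau\le N$, we obtain $\|e_0\|\le\|x^0-\xs\|_N+\|p^0-\xs\|_N\lesssim D_0$. We also obtain
\[
\|\nabla F(p^k)-\nabla F(\xs)\|_N+\|B_0Z^k\|_N\lesssim L(1+\sqrt\zeta)\rho/\sqrt\kappa .
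\]
With \eqref{eq:Gb} and \eqref{eq:row}, this gives both bounds on $a^k_{\rm gr}$.

The first two terms of $a^k_{\rm ini}$ are bounded by \eqref{eq:Ga}. By \eqref{eq:Gc} and \eqref{eq:Hfacts}, the third has squared norm $\lesssim\eta d\tau e^{-2\gamma k}\le(d/L)e^{-2\gamma k}$. Next, \eqref{eq:Gc} and $n\ge1/(\eta L)$ give
\[
\|(a^k_{\rm tail})_i\|^2\le2\eta d\sum_{j\ge n}|G_j|_i^2\lesssim\eta^2Ld\,\tau H_i/N .
\]
Finally, the gradient noises are orthogonal in $L^2$ across agents and across times. Hence $\|(a^k_{\rm sg})_i\|^2\le\eta^2\sigma^2\sum_j|G_j|_i^2\lesssim\eta^2\sigma^2H_i/N$. \qed

\end{document}
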